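\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\setlist{nosep,leftmargin=2em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\bR}{\mathbf R}
\newcommand{\RF}{\|\mathbf R\|_{\mathrm F}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\hM}{\widehat M}
\newcommand{\Ssum}{S_{\mathrm{sum}}}
\newcommand{\Smax}{S_{\mathrm{max}}}
\newcommand{\Dsum}{D_{\mathrm{sum}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Dependence Conditions for Rank-Based Change-Point\\
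Inference in High-Dimensional Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum and maximum scans of coordinatewise rank statistics detect dense and
sparse changes in a high-dimensional distribution. Zhao and Feng (2026) derived
their joint null limit for Gaussian copulas with nearly summable correlations.
We determine exactly how much dependence this limit tolerates. For the maximum
scan, we allow any copula whose pairs are tail independent at a polynomial
rate. In polynomial dimension, the Gumbel test is then always asymptotically
valid, and it is exact if and only if the average pairwise dependence vanishes.
In that case the maximum is asymptotically independent of every statistic that
is stable under resampling of the observations. For a Gaussian copula with
correlation matrix $\bR$ and correlations bounded away from $\pm1$, the joint
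limit of the sum process and the maximum holds if and only if
$\RF^2=o(p\log n)$ and $\bm1^\top\bR\bm1=o(np)$.
\end{abstract}

\section{Introduction}

Nonparametric change-point analysis asks whether the distribution of an ordered
sample changes, without a model for that distribution. Procedures built on ranks
and empirical distribution functions go back to Pettitt (1979), Carlstein (1988)
and D\"umbgen (1991). For a diverging dimension, much of the theory concerns the
mean (Jirak, 2015; Wang and Feng, 2023). Recent methods for general changes
include the angular-kernel scan of Ray Choudhury and Xie (2026) and the
bootstrap procedure of Cai, Xu and Zhou (2026).

When the number of changing coordinates is unknown, a sum and a maximum are
commonly combined through their asymptotic independence. This property was
proved for mixing sequences by Hsing (1995) and for weakly correlated Gaussian
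vectors by Feng, Jiang, Li and Liu (2024). Shi (2026) isolates the argument
shared by many such results: one conditions on finitely many exceedances and
shows that they hardly affect the sum.

The closest work is that of Zhao and Feng (2026), who scan the two-sample
statistic of Zhang (2006) in every coordinate. They obtain a Gaussian-process
limit for the sum (SUM), a Gumbel limit for the maximum (MAX), and the
independence of the two. Their copula is Gaussian. Its absolute correlation row
sums must be $o(\log n)$, and $o(1/\log p)$ outside neighborhoods of size
$p^{o(1)}$. Long-range dependence and most factor models are thereby excluded,
and they pose stronger dependence as an open question. We know of no later
weakening of these conditions.

We keep their statistics and normalizing constants, and make three
contributions.
\begin{enumerate}[label=(\roman*)]
\item For MAX we replace the Gaussian copula by a tail condition on bivariate
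margins. The Gumbel limit holds if and only if the average Hoeffding dependence
between pairs tends to zero. If that average stays away from zero, the test is
strictly conservative.
\item For SUM under a Gaussian copula, we give a necessary and sufficient
condition for the process limit, with no restriction on the dimension.
\item We show that the condition in (i) already makes MAX asymptotically
independent of a large class of statistics. For Gaussian copulas this class
contains the suitably scaled SUM, whether or not its process limit holds.
\end{enumerate}

The main tool is a bound showing that an exceedance in one coordinate, although
its probability is of order $1/p$, leaves additive statistics of the data with
bounded exponential moments. The one-coordinate tail asymptotics and several
moment bounds are taken from Zhao and Feng (2026) and are listed in
Proposition~\ref{prop:known}. Our conditioning step is a regularity argument in
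the spirit of Frieze and Kannan (1999) and Bapst and Coja-Oghlan (2016).
Independence comes from the principle of Benjamini, Kalai and Schramm (1999) that
noise-sensitive and noise-stable quantities decorrelate, combined with the global
hypercontractivity of Keevash, Lifshitz, Long and Minzer (2024). Our use of
Meyer's inequalities follows Nourdin and Nualart (2020).

Section~\ref{sec:main} defines the scans and states the results, and
Section~\ref{sec:end} discusses their scope. All proofs are in
Appendices~\ref{app:one}--\ref{app:joint}.

\paragraph{Notation.}
We write $N=\log n$, $v(u)=\min(u,1-u)$ and $w(u)=u(1-u)$. The indices $i,h$
refer to rows, $j,l$ to coordinates, $\ell$ to ranks, and $k$ to splits, with
$t=k/n$. The Frobenius and operator norms are $\|\cdot\|_{\mathrm F}$ and
$\|\cdot\|_{\mathrm{op}}$. Positive constants $c,C$ do not depend on $n$ or $p$,
and estimates are asserted for large $n$. An event holds \emph{with overwhelming
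probability} (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$.

\section{Standardized rank scans under cross-sectional dependence}\label{sec:main}

\subsection{Model and statistics}

Throughout, the null hypothesis holds: $\bm X_1,\ldots,\bm X_n\in\mathbb R^p$ are
independent and identically distributed, with continuous margins $F_j$. The
dimension $p$ and the copula may depend on $n$. Put $U_{ij}=F_j(X_{ij})$. Fix
$\eta\in(0,1/2)$ and let
$\cK_n=\{\lceil n\eta\rceil,\ldots,n-\lceil n\eta\rceil\}$.

Let $h_t(x)=x\log(x/t)+(1-x)\log\{(1-x)/(1-t)\}$. For a column with ranks
$R_1,\ldots,R_n$, define
\begin{gather*}
A_{k\ell}=\#\{i\le k:R_i\le\ell\}-t\ell,\qquad
G_{k\ell}=\ell h_t\Bigl(t+\frac{A_{k\ell}}{\ell}\Bigr)
 +(n-\ell)h_t\Bigl(t-\frac{A_{k\ell}}{n-\ell}\Bigr),\\
T(k)=\sum_{\ell=1}^{n-1}\omega_\ell G_{k\ell},\qquad
\omega_\ell=\frac1{\ell-1/2}+\frac1{n-\ell+1/2},\qquad
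D(k)=\frac{T(k)-\E T(k)}{\{\Var T(k)\}^{1/2}}.
\end{gather*}
Up to an additive constant, $-T(k)/n$ is Zhang's statistic. A subscript $j$
denotes evaluation on column $j$. The scans of Zhao and Feng (2026) are
\[
\Dsum(k)=p^{-1/2}\sum_{j=1}^pD_j(k),\qquad
\Ssum=\max_{k\in\cK_n}\Dsum(k),\qquad
\Smax=\max_{j\le p}\max_{k\in\cK_n}D_j(k).
\]
The \emph{dense process} is $\mathbb D_n(t)=\Dsum\{k_n(t)\}$, $\eta\le t\le1-\eta$,
where $k_n(t)$ is the point of $\cK_n$ nearest to $\lfloor nt\rfloor$. Let
$\mathbb G$ be the continuous centered Gaussian process with covariance
$(t\wedge t'-tt')^2/\{w(t)w(t')\}$. With the deterministic constants
$\mathfrak a_{n,p},\mathfrak b_{n,p}$ of Zhao and Feng (2026, equation (12)), put
\[
\Smax^*=(\Smax-\mathfrak b_{n,p})/\mathfrak a_{n,p},\qquad
F_{\mathrm G}(x)=\exp(-e^{-x}).
\]
As in their paper, results involving MAX assume polynomial dimension:
\begin{equation}\label{eq:dim}
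0<\underline\gamma\le\log p/\log n\le\overline\gamma<\infty.
\end{equation}

\subsection{Asymptotic null distributions}

\begin{assumption}[Pairwise tail independence]\label{ass:tail}
There are constants $K_0,\kappa>0$ such that
\[
\Pp\{v(U_{1j})\le u,\ v(U_{1l})\le u\}\le K_0u^{1+\kappa},
\qquad j\ne l,\quad 0<u\le1/2.
\]
\end{assumption}

\begin{assumption}[Gaussian copula]\label{ass:gauss}
The rows of $Y_{ij}=\Phi^{-1}(U_{ij})$ are $N_p(\bm0,\bR)$, where
$\bR=(\rho_{jl})$ and $\max_{j\ne l}|\rho_{jl}|\le\rho_\star$ for a constant
$\rho_\star<1$.
\end{assumption}

Assumption~\ref{ass:tail} keeps the coefficient of tail dependence of Ledford and
Tawn (1996) uniformly below one. It places no further restriction on the joint
law of three or more coordinates. It holds whenever the bivariate copula
densities are uniformly bounded. By Gaussian hypercontractivity,
Assumption~\ref{ass:gauss} implies it with $K_0=4$ and
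$\kappa=(1-\rho_\star)/(1+\rho_\star)$. Assumption~\ref{ass:gauss} is the first
of the three conditions in Assumption~2.1 of Zhao and Feng (2026).

Let $C_{jl}$ be the copula of coordinates $j$ and $l$. Their average Hoeffding
dependence is
\[
\mathfrak h_p=\frac1{p^2}\sum_{j\ne l}\int_0^1\!\!\int_0^1
 \{C_{jl}(u,u')-uu'\}^2\,du\,du'.
\]
For a Gaussian copula, $C_{jl}(u,u')-uu'$ is at most $|\rho_{jl}|/4$ in absolute
value, and its integral is $(2\pi)^{-1}\arcsin(\rho_{jl}/2)$. Hence
$\mathfrak h_p\asymp p^{-2}\sum_{j\ne l}\rho_{jl}^2$. Since
$\|\bR\|_{\mathrm{op}}^2\le\RF^2\le p\|\bR\|_{\mathrm{op}}$, as $p\to\infty$,
\begin{equation}\label{eq:op}
\mathfrak h_p\to0\quad\Longleftrightarrow\quad\|\bR\|_{\mathrm{op}}=o(p).
\end{equation}

\begin{theorem}[Criterion for the dense limit]\label{thm:sum}
Let Assumption~\ref{ass:gauss} hold, with any $p=p_n\ge1$. Then
$\mathbb D_n\Rightarrow\mathbb G$ in the supremum norm if and only if
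\begin{equation}\label{eq:sumcond}
\RF^2=o(p\log n)\qquad\text{and}\qquad\bm1^\top\bR\bm1=o(np).
\end{equation}
\end{theorem}

Both conditions hold when the absolute row sums of $\bR$ are $o(\log n)$. The
second follows from the first when $p\log n\le n^2$. It arises because the
weights $\omega_\ell$ are not symmetric under $\ell\mapsto n-\ell$.

\begin{theorem}[Validity and exactness of the Gumbel calibration]\label{thm:max}
Let Assumption~\ref{ass:tail} and \eqref{eq:dim} hold, and fix $x\in\mathbb R$.
Then
\begin{equation}\label{eq:cons}
\liminf_{n\to\infty}\Pp(\Smax^*\le x)\ge F_{\mathrm G}(x).
\end{equation}
Moreover, $\Pp(\Smax^*\le x)\to F_{\mathrm G}(x)$ if and only if
$\mathfrak h_p\to0$. If $\liminf\mathfrak h_p>0$, then \eqref{eq:cons} is strict.
\end{theorem}

No rate is required of $\mathfrak h_p$. By contrast, the usual Gumbel limit for
equicorrelated normal variables needs $\rho\log p\to0$; compare Berman (1964) and
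Mittal and Ylvisaker (1975). The reason is that $T(k)$ is spread over about
$\log n$ scales of ranks, and tail-independent coordinates interact only at the
central ones. Some tail condition is needed for exactness: $p/2$ independent
coordinates, each recorded twice, have $\mathfrak h_p\to0$ and limit
$\exp(-e^{-x}/2)$.

For $0<s<1$, a superscript $(s)$ denotes evaluation after each row has,
independently with probability $s$, been replaced by an independent copy. A
sequence of real statistics $\mathcal V_n$ is \emph{stable} if
\[
\lim_{s\downarrow0}\limsup_{n\to\infty}
 \E\{|\mathcal V_n-\mathcal V_n^{(s)}|\wedge1\}=0.
\]
Weighted $U$-statistics of fixed order and bounded variance are stable, whatever
their kernels.

\begin{theorem}[Independence from stable statistics]\label{thm:stable}
Let Assumption~\ref{ass:tail} and \eqref{eq:dim} hold, with $\mathfrak h_p\to0$.
For every stable $\mathcal V_n$, bounded Lipschitz $g$ and $x\in\mathbb R$,
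\[
\E\{g(\mathcal V_n)\one(\Smax^*\le x)\}-F_{\mathrm G}(x)\E g(\mathcal V_n)
\longrightarrow0.
\]
\end{theorem}

\begin{theorem}[Joint null limit]\label{thm:joint}
Let Assumption~\ref{ass:gauss} and \eqref{eq:dim} hold, and put
$\sigma_n^2=\max_k\Var\Dsum(k)$.
\begin{enumerate}[label=(\roman*)]
\item The sequence $\Ssum/\sigma_n$ is tight and stable. It is therefore
asymptotically independent of $\Smax^*$ whenever $\|\bR\|_{\mathrm{op}}=o(p)$.
\item Let $\mathcal G\sim F_{\mathrm G}$ be independent of $\mathbb G$. Then
$(\mathbb D_n,\Smax^*)\Rightarrow(\mathbb G,\mathcal G)$ if and only if
\eqref{eq:sumcond} holds. In that case
$(\Ssum,\Smax^*)\Rightarrow(\sup_t\mathbb G(t),\mathcal G)$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:sum}, \ref{thm:max} and \ref{thm:joint} contain
Theorems~2.2--2.4 of Zhao and Feng (2026). Table~\ref{tab} compares the
conditions in three models.

\begin{table}[ht]
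\centering\small
\caption{Gaussian copulas in polynomial dimension. The last two columns give
necessary and sufficient conditions. Equicorrelation has $0\le\rho\le\rho_\star$;
the blocks are independent, with a fixed correlation in $(0,1)$ inside each.}
\label{tab}
\begin{tabular}{llll}
\toprule
Model & Zhao and Feng & Gumbel limit & Joint process limit\\
\midrule
$\rho_{jl}=\rho$ & $\rho=o\{1/(p\log p)\}$ & $\rho\to0$
 & $\rho=o\{\sqrt{N/p}\wedge(n/p)\}$\\
$\rho_{jl}=(1+|j-l|)^{-\alpha}$ & $\alpha>1$ & $\alpha>0$
 & $\alpha>1/2$, $p^{1-\alpha}=o(n)$\\
Blocks of size $m$ & $m=o(\log n)$ & $m=o(p)$ & $m=o(\log n)$\\
\bottomrule
\end{tabular}
\end{table}

Let $F_\eta$ be the continuous distribution function of $\sup_t\mathbb G(t)$. The
analytic $p$-values are $P_{\mathrm{sum}}=1-F_\eta(\Ssum)$ and
$P_{\mathrm{max}}=1-F_{\mathrm G}(\Smax^*)$.

\begin{corollary}[Cauchy combination]\label{cor}
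Under Assumption~\ref{ass:gauss}, \eqref{eq:dim} and \eqref{eq:sumcond}, and for
fixed $\varpi\in(0,1)$, the statistic
$\varpi\cot(\pi P_{\mathrm{sum}})+(1-\varpi)\cot(\pi P_{\mathrm{max}})$ is
asymptotically standard Cauchy.
\end{corollary}

\section{Conclusion}\label{sec:end}

The two scans react differently to dependence. Under pairwise tail independence,
the analytic MAX test keeps its asymptotic level even with pervasive factors. The
limit of the dense process is lost once the squared correlations accumulate to
order $p\log n$, although SUM can remain independent of MAX far beyond that
point. These statements are asymptotic and do not remove the finite-sample size
distortions reported by Zhao and Feng (2026). Tail-dependent copulas such as the
Student copula, serial dependence, and the dense limit for non-Gaussian copulas
are not covered.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

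Bapst, V. and Coja-Oghlan, A. (2016). Harnessing the Bethe free energy.
\emph{Random Structures Algorithms} 49, 694--741.

Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean
functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90, 5--43.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary
sequences. \emph{Ann. Math. Statist.} 35, 502--516.

Cai, L., Xu, M. and Zhou, Z. (2026). Distributional change point analysis: high
dimensionality, nonstationary dependence, and computational constraints.
arXiv:2611.22422.

Carlstein, E. (1988). Nonparametric change-point estimation.
\emph{Ann. Statist.} 16, 188--197.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms.
\emph{Probab. Theory Related Fields} 75, 261--277.

D\"umbgen, L. (1991). The asymptotic behavior of some nonparametric change-point
estimators. \emph{Ann. Statist.} 19, 1471--1495.

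Feng, L., Jiang, T., Li, X. and Liu, B. (2024). Asymptotic independence of the
sum and maximum of dependent random variables with applications to
high-dimensional tests. \emph{Statist. Sinica} 34; arXiv:2205.01638.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and
applications. \emph{Combinatorica} 19, 175--220.

Hsing, T. (1995). A note on the asymptotic independence of the sum and maximum of
strongly mixing stationary random variables. \emph{Ann. Probab.} 23, 938--947.

Jirak, M. (2015). Uniform change point tests in high dimension.
\emph{Ann. Statist.} 43, 2451--2483.

Keevash, P., Lifshitz, N., Long, E. and Minzer, D. (2024). Hypercontractivity for
global functions and sharp thresholds. \emph{J. Amer. Math. Soc.} 37, 245--279.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in
multivariate extreme values. \emph{Biometrika} 83, 169--187.

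Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of
stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1--18.

Nourdin, I. and Nualart, D. (2020). The functional Breuer--Major theorem.
\emph{Probab. Theory Related Fields} 176, 203--218.

Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed.
Springer.

Pettitt, A. N. (1979). A non-parametric approach to the change-point problem.
\emph{Appl. Statist.} 28, 126--135.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach
spaces. \emph{Ann. Probab.} 22, 1679--1706.

Ray Choudhury, J. and Xie, Y. (2026). High-dimensional robust change-point
detection via angular kernel statistics. arXiv:2605.25855.

Shi, H. (2026). A note on the finite-exceedance dependence principle for
sum--maximum asymptotic independence. arXiv:2611.03351.

Wang, G. and Feng, L. (2023). Computationally efficient and data-adaptive
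changepoint inference in high dimension. \emph{J. R. Stat. Soc. B} 85, 936--958.

Zhang, J. (2006). Powerful two-sample tests based on the likelihood ratio.
\emph{Technometrics} 48, 95--103.

Zhao, P. and Feng, L. (2026). Nonparametric change-point detection and inference
for high-dimensional distributions. arXiv:2609.14380.

}

\appendix

\section{Rank estimates for one coordinate}\label{app:one}

Here $U_1,\ldots,U_n$ is one column of independent uniform variables. Put
$b_\ell=\ell\wedge(n-\ell)$ and
\begin{gather*}
a_i(k)=\frac{\one(i\le k)-t}{\sqrt{nw(t)}},\qquad
\chi(x,y)=\int_{1/n}^{1-1/n}
 \frac{\{\one(x\le u)-u\}\{\one(y\le u)-u\}}{w(u)^2}\,du,\\
W_k=\sum_{i<h}a_i(k)a_h(k)\chi(U_i,U_h),\qquad
Q_k=\frac n2\sum_{i,h}a_i(k)a_h(k)K_{ih},\\
K_{ih}=\sum_{\ell=1}^{n-1}\frac{n\omega_\ell}{\ell(n-\ell)}
 \{\one(R_i\le\ell)-\ell/n\}\{\one(R_h\le\ell)-\ell/n\}.
\end{gather*}
Let $\mathcal A_k$ denote averaging over all permutations of rows $k+1,\ldots,n$.
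The following facts are quoted from Zhao and Feng (2026), with their location in
that paper.

\begin{proposition}[Zhao and Feng]\label{prop:known}
Uniformly over the splits:
\begin{enumerate}[label=(\alph*)]
\item $\Var T(k)=2N+O(1)$ \textup{(Proposition B.2)}.
\item For every sequence $p$ satisfying a bound of the form \eqref{eq:dim},
\[
p\,\Pp\{\max_kD(k)>\mathfrak b_{n,p}+\mathfrak a_{n,p}x\}\to e^{-x}.
\]
Here $\mathfrak a_{n,p}=1/(\zeta_n\sqrt{2N})$ and $\zeta_n=\zeta(\log p/\log n)$,
for a nondecreasing function $\zeta:(0,\infty)\to(0,1/4)$ \textup{(Theorem 2.3
for independent coordinates)}.
\item $\|T(k)-\E T(k)-W_k\|_4\le C$ and $\E\chi(U_1,U_2)^2=4N+O(1)$. Under
Assumption~\ref{ass:gauss},
$0\le\E\{\chi(U_{1j},U_{2j})\chi(U_{1l},U_{2l})\}\le C\rho_{jl}^2$ for $j\ne l$
\textup{(Lemma B.6 and the proof of Lemma B.7)}.
\item $\sum_iK_{ii}^2\le C$, and $e_k=T(k)-Q_k$ satisfies $\|e_k\|_2\le C$ and
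$\|\mathcal A_ke_{k+1}-e_k\|_2\le C/n$ \textup{(Appendix B.2 and the proof of
Lemma B.5)}.
\end{enumerate}
\end{proposition}

Theorems~\ref{thm:max} and \ref{thm:stable} use only (a) and (b).

\subsection{A quadratic representation}

Without loss of generality $\kappa\le1/2$ and $K_0\ge4$. Put $\beta=\kappa/3$,
$u_0=n^{\beta-1}$ and $\cD=[u_0,1-u_0]$. An entry outside $\cD$ is called
\emph{extreme}. In $\mathcal H=L^2(\cD,du/w(u)^2)$, define
\[
\Psi(x)(u)=\one(x\le u)-u,\qquad V_k=\sum_ia_i(k)\Psi(U_i).
\]
Then $\|\Psi(x)\|^2\le C/\{v(x)\vee u_0\}$, so $\E\|\Psi(U_1)\|^2\le CN$. Let
\[
Hg(u)=\one_{\cD}(u)\,w(u)^{-1}\int_0^1\{\one(x\le u)-u\}g(x)\,dx.
\]
By Hardy's inequality, $H$ is bounded on $L^r(0,1)$ for $1<r<\infty$, uniformly
in $n$. We also need the sharp constant
\begin{equation}\label{eq:hardy}
\|\E\{\Psi(U_1)g(U_1)\}\|=\|Hg\|_2\le2\|g\|_2.
\end{equation}
It follows by density from
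$\int G'^2-\frac14\int G^2/w^2=\int w\{(G/\sqrt w)'\}^2\ge0$, valid for smooth $G$
with compact support in $(0,1)$.

Let $n_-$ and $n_+$ count the entries below $u_0$ and above $1-u_0$. Let
$T^{\mathrm e}(k)$ be the part of $T(k)$ with $\ell\le n_-$ or $\ell\ge n-n_+$. It
is determined by the extreme entries and their row indices. With
$c_k=\{2N/\Var T(k)\}^{1/2}=1+o(1)$, put
\[
M=\sqrt{2N}\max_kD(k),\qquad
\hM=\max_kc_k\{T^{\mathrm e}(k)+\tfrac12\|V_k\|^2-\E T(k)\}.
\]

\begin{lemma}\label{lem:quad}
The following hold w.o.p.
\begin{enumerate}[label=(\alph*)]
\item $\max_k|T(k)-T^{\mathrm e}(k)-\frac12\|V_k\|^2|\le n^{-\beta/5}$, and hence
$|M-\hM|\le2n^{-\beta/5}$.
\item For fixed $d$, any change of $d$ entries changes $M$ by at most $C_dN^{2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Bernstein's inequality and a union bound over a grid, w.o.p.
\[
\bigl|\#\{i\le k:U_i\in J\}-k|J|\bigr|\le N\sqrt{n|J|}+N^2
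\]
for all $k\le n$ and all intervals $J$. Then $n_\pm=n^\beta+O(Nn^{\beta/2})$.
Suppose $b_\ell\ge n^\beta/2$ and $|u-\ell/n|\le1/n$. We have
$|U_{(\ell)}-u|\le CNb_\ell^{1/2}/n$ and $A_{k\ell}=\sqrt{nw(t)}\,V_k(U_{(\ell)})$,
so
\[
|A_{k\ell}|\le CNb_\ell^{1/2},\qquad
|A_{k\ell}-\sqrt{nw(t)}\,V_k(u)|\le CN^2b_\ell^{1/4}.
\]
Taylor's formula gives
$G_{k\ell}=nA_{k\ell}^2/\{2w(t)\ell(n-\ell)\}+O(|A_{k\ell}|^3/b_\ell^2)$.
Consequently
\[
\omega_\ell G_{k\ell}=\frac{V_k(u)^2}{2nw(u)^2}+O(N^3b_\ell^{-5/4}).
\]
Average over $u\in[\ell/n,(\ell+1)/n]$ and sum over $n_-<\ell<n-n_+$. The errors
total $O(N^3n^{-\beta/4})$. The resulting range differs from $\cD$ by
$O(Nn^{\beta/2})$ cells, each contributing $O(N^2n^{-\beta})$. This proves (a).

Changing one entry changes each $A_{k\ell}$ by at most one. The function
$\sqrt{h_t}$ is H\"older of order $3/4$ on $[0,1]$, uniformly in
$t\in[\eta,1-\eta]$. Thus $\sqrt{G_{k\ell}}$ changes by at most $Cb_\ell^{-1/4}$.
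By Hoeffding's inequality, w.o.p.\ $G_{k\ell}\le CA_{k\ell}^2/b_\ell\le CN^{4/3}$
for all $k,\ell$. Hence $T(k)$ changes by at most
$C_dN^{2/3}\sum_\ell b_\ell^{-5/4}$.
\end{proof}

\subsection{A fourth-moment inequality}

Let $Z_1,\ldots,Z_n$ be independent, let $\E_i$ integrate out $Z_i$, and put
$L_i=I-\E_i$ and $L_S=\prod_{i\in S}L_i$. The next lemma is a form of the
inequality of Keevash et al.\ (2024). We include its short proof.

\begin{lemma}\label{lem:four}
If the Hoeffding decomposition of $G$ has only terms of order $d$, then
\[
\E G^4\le16^d\sum_{|S|\le d}\E\bigl[\{\E((L_SG)^2\mid Z_S)\}^2\bigr].
\]
\end{lemma}

\begin{proof}
For a fixed vector $a$ and a centered random vector $Z$ in a Hilbert space,
expansion gives $\E\|a+Z/2\|^4\le(\|a\|^2+\E\|Z\|^2)^2+\E\|Z\|^4$. We claim that,
for Hilbert-valued $f$,
\[
\E\Bigl\|\prod_i(\E_i+L_i/2)f\Bigr\|^4
\le\sum_S\E\bigl[\{\E(\|L_Sf\|^2\mid Z_S)\}^2\bigr].
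\]
Use the first inequality in the variable $Z_n$, and induct on $n$. For the first
term, regard $f$ as taking values in $L^2(Z_n)$; this gives the sets $S\not\ni n$.
For the second, fix $Z_n$ in $L_nf$; this gives the sets $S\ni n$. For $f=G$, the
left side is $16^{-d}\E G^4$.
\end{proof}

\section{The dense process}\label{app:sum}

Assumption~\ref{ass:gauss} holds in this appendix. For a function $F$ of a
Gaussian column, let $F^{[d]}$ be its Hermite component of degree $d$. Recall that
\begin{equation}\label{eq:hermite}
\Var\sum_jF(Y_{\cdot j})=\sum_{d\ge1}\|F^{[d]}\|_2^2\sum_{j,l}\rho_{jl}^d.
\end{equation}
Put $\mathsf h_{ih}=\sum_j\chi(U_{ij},U_{hj})$. By
Proposition~\ref{prop:known}(c), $\E\mathsf h_{12}^2=4pN+O(\RF^2)$.

\begin{lemma}\label{lem:meyer}
If $F^{[0]}=F^{[1]}=0$, then $\|\sum_jF(Y_{\cdot j})\|_4\le C\RF\|F\|_4$.
Furthermore,
\[
\E\mathsf h_{12}^4\le Cn^2\RF^4,\qquad
\E[\{\E(\mathsf h_{12}^2\mid\bm X_1)\}^2]\le Cn\RF^4.
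\]
\end{lemma}

\begin{proof}
Let $\mathcal R=\nabla(-\mathsf L)^{-1/2}$, where $\mathsf L$ is the
Ornstein--Uhlenbeck generator. Meyer's inequalities state that
$\|\mathcal RF\|_4\asymp\|F\|_4$ for centered Hilbert-valued $F$, with constants
free of the dimension (Nualart, 2006, Section 1.5). Write
$Y_{\cdot j}=\mathbf Z\bm e_j$, where $\mathbf Z$ has independent standard normal
entries and $\bm e_j^\top\bm e_l=\rho_{jl}$. Then
$\mathcal R\{F(Y_{\cdot j})\}=(\mathcal RF)(Y_{\cdot j})\otimes\bm e_j$. Two
applications give
\[
\Bigl\|\sum_jF(Y_{\cdot j})\Bigr\|_4^2
\le C\Bigl\|\sum_{j,l}\rho_{jl}^2
 \langle\mathcal R^2F(Y_{\cdot j}),\mathcal R^2F(Y_{\cdot l})\rangle\Bigr\|_2
\le C\RF^2\|F\|_4^2.
\]
We have $\chi(x,y)^2\le\chi(x,x)\chi(y,y)$ and $\E\chi(U_1,U_1)^2\le Cn$. Taking
$F=\chi$ therefore bounds $\E\mathsf h_{12}^4$.

For the last bound, regard $F(y)=\chi(\Phi(y),\cdot)$ as taking values in the
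centered subspace of $L^2(0,1)$. The isometries $\iota_jg=g(U_{2j})$ on that
subspace satisfy $\|\iota_j^*\iota_l\|\le|\rho_{jl}|$, by Gaussian maximal
correlation. One application of $\mathcal R$ to $\sum_j\iota_jF(Y_{1j})$ thus again
produces the factor $\rho_{jl}^2$, and gives the bound $C\RF^4\E\|F\|^4$. Finally,
\eqref{eq:hardy}, which holds for any cutoff, gives
$\E\chi(x,U_2)^2\le4\chi(x,x)$. Hence $\E\|F\|^4\le Cn$.
\end{proof}

By Lemmas~\ref{lem:four} and \ref{lem:meyer}, if
$G=\sum_{i<h}b_{ih}\mathsf h_{ih}$ with $|b_{ih}|\le C/n$, then
\begin{equation}\label{eq:ros}
\E G^4\le C\{(\E G^2)^2+\RF^4\}.
\end{equation}
For one Gaussian column $Y_1,\ldots,Y_n$, put $\Upsilon_k=\sum_ia_i(k)Y_i$.

\begin{lemma}[The first two Hermite components]\label{lem:chaos}
Uniformly in $k$, we have $\|T(k)^{[2]}\|_2\ge c$ and
$T(k)^{[1]}=\tau_k\Upsilon_k$ with $\tau_k^2\le CN/n$. There is
$t_0\in(\eta,1-\eta)$ such that $\tau_{k_n(t_0)}^2\ge cN/n$.
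\end{lemma}

\begin{proof}
First, $\sqrt2\|T(k)^{[2]}\|_2\ge\Cov(T(k),\Upsilon_k^2)$. All quantities in
Lemma~\ref{lem:quad}(a) are polynomially bounded, so we may replace $T(k)$ here by
$T^{\mathrm e}(k)+\frac12\|V_k\|^2$. Given the extreme entries, the mean of
$\Upsilon_k^2$ is
\[
\Bigl\{\sum_{U_i\notin\cD}a_i(k)Y_i\Bigr\}^2
+\E(Y_1^2\mid U_1\in\cD)\sum_{U_i\in\cD}a_i(k)^2,
\]
which is $1+O(n^{-1/2})$ in $L^2$. Since
$\|T^{\mathrm e}(k)\|_2\le\|T(k)\|_2\le CN$, the extreme part contributes $o(1)$.
Expanding both squares gives
$\Cov(\frac12\|V_k\|^2,\Upsilon_k^2)=\|\E\{\Psi(U_1)Y_1\}\|^2+o(1)\ge c$.

The coefficients $\E\{T(k)Y_i\}$ are constant on each side of $k$. They sum to zero,
because ranks are independent of order statistics. Thus
$T(k)^{[1]}=\tau_k\Upsilon_k$, with $\tau_k=\E\{T(k)\Upsilon_k\}$. The reflection
$Y\mapsto-Y$ interchanges $G_{k\ell}$ and $G_{k,n-\ell}$. Also,
$\E(\Upsilon_k\mid A_{k\ell})=A_{k\ell}\mu_\ell/\sqrt{nw(t)}$, where $\mu_\ell$ is
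the average of the lowest $\ell$ expected normal order statistics minus the average
of the others. Therefore
\[
\tau_k=\frac1{\sqrt{nw(t)}}\sum_{\ell<n/2}
 (\omega_\ell-\omega_{n-\ell})\,\mu_\ell\,\E(G_{k\ell}A_{k\ell}).
\]
Here $|\omega_\ell-\omega_{n-\ell}|\le C\ell^{-2}$, $|\mu_\ell|\le C\sqrt N$ and
$\E|G_{k\ell}A_{k\ell}|\le C\sqrt\ell$. This proves the upper bound.

For the lower bound, let $B_\ell\sim\mathrm{Bin}(\ell,t)$ and
$g_\ell(t)=\E\{\ell h_t(B_\ell/\ell)\}$. Differentiation gives
$w(t)g_\ell'(t)=\E\{\ell h_t(B_\ell/\ell)(B_\ell-\ell t)\}$. For fixed $\ell$,
$\mu_\ell\sim-\sqrt{2N}$. By dominated convergence,
\begin{equation}\label{eq:series}
\tau_{k_n(t)}\sqrt{\frac n{2Nw(t)}}\longrightarrow
 -\sum_{\ell\ge1}\frac{g_\ell'(t)}{\ell^2-1/4}.
\end{equation}
Let $\delta(b)$ be the central second difference of $b\log b$. Its power series
gives, for integers $b\ge1$,
\[
\delta(b)\le\frac1b+\frac{2\log2-1}{b^3}\le\frac1b+\frac{2.4}{b(b+1)(b+2)}.
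\]
For $\ell\ge2$, the inverse factorial moments of the binomial law then yield
\[
g_\ell''(t)=-\frac\ell{w(t)}
+\ell(\ell-1)\E\{\delta(B_{\ell-2}+1)+\delta(\ell-1-B_{\ell-2})\}
\le\frac{2.4\{t^{-3}+(1-t)^{-3}\}}{\ell+1}.
\]
Near $t=1/2$ this is at most $40/(\ell+1)$. Moreover $g_1''\le-4$,
$g_2''\le-8+8\log2<0$, and $g_\ell'(1/2)=0$ by symmetry. For $t$ slightly above
$1/2$, the sum in \eqref{eq:series} is thus at most
$(t-1/2)(-16/3+40\sum_{\ell\ge3}\ell^{-3})<0$.
\end{proof}

Define $\Delta_k=T(k)-\E T(k)-\tau_k\Upsilon_k-W_k$. It has no Hermite component of
degree below two, and $\|\Delta_k\|_4\le C$.

\begin{lemma}\label{lem:rem}
We have $\E\max_k|\sum_j\Delta_{k,j}|^2\le C\RF^2$ and
\[
\E\max_k\Bigl|\sum_j(\Delta_{k,j}-\Delta_{k,j}^{(s)})\Bigr|^2\le C(p+s\RF^2).
\]
\end{lemma}

\begin{proof}
Write $q_k=Q_k-W_k=\frac12\sum_{i,h}a_i(k)a_h(k)J_{ih}$, where $(J_{ih})$ is the
doubly centered version of $nK_{ih}-\chi(U_i,U_h)\one(i\ne h)$. Its rows sum to
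zero, so
\[
\mathcal A_kq_{k+1}=\frac{w(t)}{w(t+1/n)}\Bigl(1-\frac2{n-k}\Bigr)q_k
 +\frac{\sum_{i>k}J_{ii}}{2n(n-k)w(t+1/n)}.
\]
By Proposition~\ref{prop:known}(c) and (d), $\Var q_k\le C$ and
$\Var\sum_{i>k}K_{ii}\le C$. The contribution of $\chi$ to $\sum_{i>k}J_{ii}$ is a
degenerate quadratic form with coefficients $O(1/n)$, and has variance $O(N)$.
Hence $\Var(\mathcal A_kq_{k+1}-q_k)\le C/n^2$. Now $\Delta_k$ is the projection of
$e_k+q_k$ on degrees at least two, and this projection commutes with
$\mathcal A_k$. It follows that $\|\mathcal A_k\Delta_{k+1}-\Delta_k\|_2\le C/n$.

The operators $\mathcal A_k$ are conditional expectations for an increasing
filtration. For an adapted sequence $F_k$, Doob's decomposition and inequality give
\[
\bigl\|\max_k|F_k|\bigr\|_2\le C\Bigl\{\max_k\|F_k\|_2
 +\sum_k\|\mathcal A_kF_{k+1}-F_k\|_2\Bigr\}.
\]
Take $F_k=\sum_j\Delta_{k,j}$ and apply \eqref{eq:hermite} to each norm. This proves
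the first bound.

For the second, permute original and resampled rows together. A Hermite product of
degree $d$ involves at most $d$ rows. Hence, if $F^{[0]}=F^{[1]}=0$,
\[
\E\Bigl|\sum_j\{F(Y_{\cdot j})-F(Y^{(s)}_{\cdot j})\}\Bigr|^2
\le2\sum_{d\ge2}(1\wedge sd)\|F^{[d]}\|_2^2(p+\rho_\star^{d-2}\RF^2)
\le C(p+s\RF^2)\|F\|_2^2.
\]
Use this in place of \eqref{eq:hermite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Put $\mathsf F_k=n^{-1}\sum_{i<h\le k}\mathsf h_{ih}$ and
$\mathsf B_k=n^{-1}\sum_{k<i<h}\mathsf h_{ih}$, a martingale and a reversed
martingale. Then
\begin{equation}\label{eq:dec}
\sum_j\{T_j(k)-\E T(k)\}=\tau_k\sum_j\Upsilon_{k,j}
+\Bigl(\frac{\mathsf F_k}t+\frac{\mathsf B_k}{1-t}-\mathsf F_n\Bigr)
+\sum_j\Delta_{k,j},
\end{equation}
and the middle term is $\sum_jW_{k,j}$.

Assume \eqref{eq:sumcond}. By Doob's inequality and Lemmas~\ref{lem:chaos} and
\ref{lem:rem}, the first and last terms are $o_{\Pp}(\sqrt{pN})$, uniformly in $k$.
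A finite linear combination of values of the middle term is
$\sum_{i<h}b_{ih}\mathsf h_{ih}$ with $|b_{ih}|\le C/n$. Let $\mathcal T$ be the
integral operator of the kernel $\mathsf h$. By de Jong (1987, Proposition 3.2),
such a sum is asymptotically normal provided that
\[
n^{-2}\E\mathsf h_{12}^4+n^{-1}\E[\{\E(\mathsf h_{12}^2\mid\bm X_1)\}^2]
+\operatorname{tr}\mathcal T^4
\]
is negligible relative to its squared variance. The first two terms are
$O(\RF^4)$ by Lemma~\ref{lem:meyer}. The norm of $\mathcal T$ equals that of the
covariance operator of $(\Psi(U_{1j}))_{j\le p}$, taken with cutoff $1/n$. The
diagonal blocks of this operator have norm at most $4$, by \eqref{eq:hardy}. Its
off-diagonal part has Hilbert--Schmidt norm at most $C\RF$, by
Proposition~\ref{prop:known}(c). Thus
$\operatorname{tr}\mathcal T^4\le C\RF^2\E\mathsf h_{12}^2$, and all three terms
are $o(p^2N^2)$. Also $\E\mathsf h_{12}^2\sim4pN$ and, with $t'=k'/n$,
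\[
\sum_{i<h}a_i(k)a_h(k)a_i(k')a_h(k')
=\frac{(t\wedge t'-tt')^2}{2w(t)w(t')}+O(n^{-1}).
\]
With Proposition~\ref{prop:known}(a), this gives finite-dimensional convergence to
$\mathbb G$.

Divide the splits into blocks of length $\delta n$. By Doob's inequality and
\eqref{eq:ros}, the oscillation of $\mathsf F_k/\sqrt{pN}$ or $\mathsf B_k/\sqrt{pN}$
on a block has fourth moment at most $C\delta^2+o(1)$. Summing over the blocks and
letting $\delta\downarrow0$ proves asymptotic equicontinuity.

For necessity, note that $W_k$ is even in the Gaussian column, so the odd part of
$T(k)$ is bounded in $L^2$. By the Schur product theorem,
$\sum_{j\ne l}\rho_{jl}^d\ge-p$ for odd $d$. Thus \eqref{eq:hermite} and
Lemma~\ref{lem:chaos} give
\begin{equation}\label{eq:var}
\Var\sum_jT_j(k)\ge p\Var T(k)+\tau_k^2\,\bm1^\top\bR\bm1+c\RF^2-Cp.
\end{equation}
The first term of \eqref{eq:dec} is Gaussian. The other two are controlled in $L^4$
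by \eqref{eq:ros} and Lemma~\ref{lem:meyer}. With \eqref{eq:var}, this yields
$\|\Dsum(k)\|_4\le C\|\Dsum(k)\|_2$. If $\mathbb D_n(t_0)\Rightarrow N(0,1)$, the
Paley--Zygmund inequality shows that its variance is bounded. By uniform
integrability, the variance tends to one. Now \eqref{eq:var} at $k=k_n(t_0)$ forces
\eqref{eq:sumcond}.
\end{proof}

\section{Calibration of the MAX statistic}\label{app:max}

Assumption~\ref{ass:tail} and \eqref{eq:dim} hold from now on. Put
$y_n=\sqrt{2N}\,\mathfrak b_{n,p}$. Arguing along subsequences, we may assume that
$\zeta_n\to\zeta_*>0$. Proposition~\ref{prop:known}(b) then reads
\begin{equation}\label{eq:tail}
p\,\Pp(M>y_n+y)\longrightarrow e^{-\zeta_*y},\qquad y\in\mathbb R.
\end{equation}

\subsection{Additive statistics under an exceedance}

Fix $\zeta(\overline\gamma+1)<\theta_0<\theta<1/4$ and let
$\phi(y)=\min\{1,e^{\theta(y-y_n)}\}$. Then $\phi(y+z)\le\phi(y)e^{\theta|z|}$.

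\begin{lemma}\label{lem:phi}
Both $\E\phi(M)$ and $\E\phi(\hM)$ are of exact order $1/p$.
\end{lemma}

\begin{proof}
Write $\bar F(z)=\Pp(M>z)$ and $\nu=1-\theta_0/\theta$. Suppose
$1/(2p)\le\bar F(z_n)\le p^{-\nu}$, and apply Proposition~\ref{prop:known}(b) with
$p'=\lceil1/\bar F(z_n)\rceil$. By monotonicity,
$z_n=\sqrt{2N}\,\mathfrak b_{n,p'}+o(1)$. Hence
$\bar F(z_n-1)\le e^{\theta_0}\bar F(z_n)$ for large $n$. As the sequence is
arbitrary, this holds uniformly over such levels.

Let $m$ be the least integer with $\bar F(y_n-m)>p^{-\nu}$. Then
$\bar F(y_n-r)\le2e^{\theta_0r}/p$ for $0\le r\le m$. The case $r=m$ gives
$e^{-\theta m}\le C/p$. Therefore
\[
\bar F(y_n)\le\E\phi(M)\le\sum_{r=0}^me^{-\theta(r-1)}\bar F(y_n-r)+e^{-\theta m}
\le C/p.
\]
Lemma~\ref{lem:quad}(a) transfers this to $\hM$.
\end{proof}

Let $\Q$ be the law of a column with density proportional to $\phi(\hM)$. For
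independent and identically distributed rows $Z_i$ and a function $f(i,z)$, put
\[
S(f)=n^{-1/2}\sum_if(i,Z_i),\qquad\|f\|_r^r=n^{-1}\sum_i\E|f(i,Z_i)|^r.
\]
Call $f$ \emph{centered} if $\E f(i,Z_i)=0$ for each $i$.

For the moment take $Z_i=U_i$. Let $\Pi f(i,\cdot)$ be the orthogonal projection of
$f(i,\cdot)$ on the mean-zero functions supported in $\cD$. With
$\alpha_k(i)=\sqrt n\,a_i(k)$, define
\[
\bar f_k=\frac1n\sum_i\alpha_k(i)\Pi f(i,\cdot),\quad
m_k=\E\{\Psi(U_1)\bar f_k(U_1)\},\quad
(\mathcal O_kf)(i,\cdot)=\alpha_k(i)H^*H\bar f_k.
\]
Then $\langle V_k,m_k\rangle=S(\mathcal O_kf)$, and $\mathcal O_kf$ is centered.
Since $\|\alpha_k\|_2=1$, \eqref{eq:hardy} gives $\|m_k\|\le2\|f\|_2$ and
$\|\mathcal O_k\|_{2\to2}\le4$. Also $\|\mathcal O_k\|_{4\to4}\le C$. Put
$\epsilon=\beta/24$. Because $4\theta<1$, the Riesz--Thorin theorem provides
constants $q\in(2,4)$ and $\varrho<1$ with
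\begin{equation}\label{eq:q}
\theta\|\mathcal O_k\|_{q\to q}\le\varrho^3,\qquad
\frac12-\frac1q\le\frac\epsilon2.
\end{equation}
For any row space, we use the norm
$[f]=\max\{\|f\|_q,\ n^{\beta/3-1/2}\|f\|_\infty\}$. If $f$ is centered and
$[f]\le a$ for a fixed $a$, the summands of $S(f)$ are $O(n^{-\beta/3})$. Hence
\begin{equation}\label{eq:mgf}
\E e^{\lambda S(f)}\le e^{\lambda^2a^2}\qquad\text{for fixed }\lambda.
\end{equation}
By the Cauchy--Schwarz inequality, exceptions to events holding w.o.p.\ thus remain
negligible after weighting by $e^{\lambda S(f)}$ and by any fixed power of $p$.

Put $\cL_f=\prod_i\{1+n^{-1/2}f(i,U_i)\}\le e^{S(f)}$. Let $\hM^f$ be $\hM$ with
$V_k$ replaced by $V_k+m_k$.

\begin{lemma}[Small tilts]\label{lem:tilt}
Fix $a,A>0$. Uniformly over centered $f$ with $[f]\le a$ and nondecreasing
$\psi:\mathbb R\to[0,1]$,
\[
\tfrac12\E\psi(\hM^f-1)-n^{-A}\le\E\{\cL_f\psi(\hM)\}\le2\E\psi(\hM^f+1)+n^{-A}.
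\]
\end{lemma}

\begin{proof}
Let $g=\Pi f$. H\"older's inequality gives $\|f-g\|_2\le Cau_0^{1/2-1/q}$, and
$\|g\|_\infty\le2\|f\|_\infty$. Moreover,
\[
|\log\cL_f-\log\cL_g|\le|S(f-g)|+\frac Cn\sum_i\{|f-g|(|f|+|g|)\}(i,U_i).
\]
By Bernstein's inequality, the right side is at most $n^{-c}$ w.o.p. We may
therefore replace $\cL_f$ by $\cL_g$, at the cost of the factors $\frac12$ and $2$.

Now $\cL_g$ is the density of independent variables $U_i'$ with densities
$1+n^{-1/2}g(i,\cdot)$. Couple $U_i'$ maximally with $U_i$. Since $g=0$ off $\cD$,
the two columns have the same extreme entries. The vector $V_k'-V_k-m_k$ is a sum of
independent centered terms of norm $O(n^{-\beta/2})$, with total variance
$O(Nn^{-\beta/3})$. Bernstein's inequality holds in Hilbert space (Pinelis, 1994).
It gives, w.o.p.\ for all $k$,
\[
\|V_k'-V_k-m_k\|\le n^{-\beta/7},\qquad\|V_k\|\le N^2.
\]
Thus $|\hM(U')-\hM^f(U)|\le1$ w.o.p.
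\end{proof}

\begin{lemma}[Chaining]\label{lem:chain}
Let $\mathbb M$ be any law of the rows, and suppose that
$\log\E_{\mathbb M}e^{S(f)}\le\Lambda$ for all centered $f$ with $[f]\le a$. If the
$f_k$ are centered, $[f_k]\le\varrho a$ and
$[f_k-f_{k'}]\le C_0a(|k-k'|/n)^\epsilon$, then
\[
\log\E_{\mathbb M}\exp\{\max_k|S(f_k)|\}\le\Lambda+C(\varrho,C_0,\epsilon).
\]
\end{lemma}

\begin{proof}
Let $\pi_m(k)$ be the nearest point of a net in $\cK_n$ of mesh $n2^{-m}$. Write
\[
f_k=f_{\pi_{m_0}(k)}+\sum_{m>m_0}\{f_{\pi_m(k)}-f_{\pi_{m-1}(k)}\}.
\]
The term of level $m$ takes at most $4^{m+1}$ values and has norm at most
$\lambda_ma$, where $\lambda_{m_0}=\varrho$ and
$\lambda_m=C_0(3\cdot2^{-m})^\epsilon$ for $m>m_0$. Choose $m_0$ so that
$\sum_m\lambda_m\le1$. By H\"older's inequality, the quantity to be bounded is at
most $\sum_m\lambda_m\{\Lambda+\log(2\cdot4^{m+1})\}$, and $\Lambda\ge0$.
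\end{proof}

\begin{proposition}[Bounded exponential moments]\label{prop:key}
Suppose that each row $Z_i$ contains $r$ independent uniform variables
$\widetilde U_{i1},\ldots,\widetilde U_{ir}$. Let $\Q_r$ have density proportional
to $\prod_{j\le r}\phi\{\hM(\widetilde U_{\cdot j})\}$. For fixed $a$ and $r$,
\[
\E_{\Q_r}e^{S(f)}\le C_{a,r},
\]
uniformly in the row law and in centered $f$ with $[f]\le a$.
\end{proposition}

\begin{proof}
First take $Z_i=U_i$, so that $\Q_1=\Q$. Let $\Lambda$ be the supremum of
$\log\E_\Q e^{S(f)}$ over these $f$; it is finite for each $n$. W.o.p.\
$n^{-1}\sum_if(i,U_i)^2\le a^2+1$, and then $e^{S(f)}\le e^{a^2+1}\cL_f$. Also,
\[
\hM^f\le\hM+\varrho^{-1}\{\max_k|S(\mathcal O_kf)|+2a^2\}.
\]
Put $f_k=\theta\varrho^{-2}\mathcal O_kf$. Lemmas~\ref{lem:phi} and \ref{lem:tilt},
with $\psi=\phi$, give
\begin{equation}\label{eq:self}
\E_\Q e^{S(f)}\le C_a\E_\Q\exp\{\varrho\max_k|S(f_k)|\}.
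\end{equation}
We have $\|f_k\|_q\le\varrho a$ by \eqref{eq:q}, and
$\|f_k\|_\infty\le Cu_0^{-1/2}\|m_k\|\le Can^{1/2-\beta/2}$. The bound
$\|\alpha_k-\alpha_{k'}\|_q\le C(|k-k'|/n)^{1/q}$ gives
$\|f_k-f_{k'}\|_q\le Ca(|k-k'|/n)^{1/q}$. Since
$n^{-\beta/6}\le(|k-k'|/n)^\epsilon$ for $k\ne k'$, Lemma~\ref{lem:chain} applies.
By \eqref{eq:self} and Jensen's inequality, $\Lambda\le C_a+\varrho(\Lambda+C)$.
Hence $\Lambda$ is bounded.

In general, decompose $f=\sum_{j=1}^{r+1}f^j$ into martingale differences, revealing
$\widetilde U_{i1},\ldots,\widetilde U_{ir}$ and then the rest of the row. Each
$[f^j]\le2a$. By H\"older's inequality, it suffices to bound
$\E_{\Q_r}e^{(r+1)S(f^j)}$. Consider
\[
n^{-1}\sum_i\E\{|f^j(i,Z_i)|^q\mid\widetilde U_{i1},\ldots,\widetilde U_{i,j-1}\}.
\]
Under $\Pp$ its summands are independent, and they are $O(n^{-\beta/3})$ by
\eqref{eq:q}. It is therefore at most $(2a)^q+1$ w.o.p. Condition on columns
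$1,\ldots,j-1$ in this event. For $j\le r$, column $j$ then has law $\Q$, and the
first part applies. For $j=r+1$, the conditional law is the same as under $\Pp$, and
\eqref{eq:mgf} applies. The exceptional event is negligible because
$d\Q_r/d\Pp\le Cp^r$.
\end{proof}

For two columns $U,U'$, define
\[
B^2=\int_\cD\max_k|V_k(u)|^2\frac{du}{w(u)^{2-2\epsilon}},\qquad
\Xi(U,U')^2=\int_\cD\max_k|V_k(u)-V_k'(u)|^2\frac{du}{w(u)^{2+2\epsilon}}.
\]
Then $|B-B'|\le\Xi$. If the columns have the same extreme entries, the inequality
$\frac12\|V_k\|^2-\frac12\|V_k'\|^2\le\langle V_k,V_k-V_k'\rangle$ gives
\begin{equation}\label{eq:compare}
\hM\le\hM'+2B\,\Xi(U,U').
\end{equation}

\begin{lemma}\label{lem:xi}
We have $\E_\Q e^B\le C$. In the setting of Proposition~\ref{prop:key}, suppose that
each row contains uniform variables $U,U'$ with
\begin{equation}\label{eq:mismatch}
\Pp\{\one(U\le u)\ne\one(U'\le u)\}\le C\min\{w(u)^{1+\kappa},\delta\},
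\qquad0<u<1.
\end{equation}
Then $\E_{\Q_r}e^{\lambda\Xi}\le C_\lambda$ for every $\lambda$. If
$\delta=\delta_n\to0$, then $\E_{\Q_r}\Xi^2\to0$.
\end{lemma}

\begin{proof}
For $u\in\cD$, let
$f_{k,u}=\alpha_k(i)\{\one(U\le u)-\one(U'\le u)\}w(u)^{-1/2-2\epsilon}$. Then
\[
\Xi^2=\int_\cD\max_k|S(f_{k,u})|^2w(u)^{2\epsilon-1}du.
\]
Put
$\varsigma=n^{-\epsilon}+\sup_u\min\{w(u)^{1+\kappa},\delta\}^{1/q}w(u)^{-1/2-2\epsilon}$.
Since $(1+\kappa)/q>1/2+2\epsilon$, this number is bounded, and it tends to zero if
$\delta$ does. The supremum-norm part of $[f_{k,u}]$ is $O(n^{-2\epsilon})$. Hence
\[
[f_{k,u}]\le C\varsigma,\qquad
[f_{k,u}-f_{k',u}]\le C\varsigma(|k-k'|/n)^\epsilon.
\]
Proposition~\ref{prop:key} and Lemma~\ref{lem:chain} bound every exponential moment
of $\max_k|S(f_{k,u})|/\varsigma$, uniformly in $u$. The weight $w^{2\epsilon-1}$ is
integrable, and $z\mapsto\cosh\sqrt z$ is convex. Jensen's inequality therefore
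bounds every exponential moment of $\Xi/\varsigma$.

For $B$, use $f_{k,u}=\alpha_k(i)\{\one(U\le u)-u\}w(u)^{(\epsilon-1)/2}$ and the
weight $w^{\epsilon-1}$. These functions are bounded in $L^q$ by \eqref{eq:q}.
\end{proof}

\subsection{Joint exceedances of finitely many coordinates}

Let $\mathfrak C_r$ be the set of $r$-dimensional copulas that satisfy
Assumption~\ref{ass:tail} with constants $12K_0$ and $\kappa$. It contains the
independence copula. Write $\|\mu-\mu'\|_\infty$ for the uniform distance between
distribution functions.

\begin{lemma}[Tail-preserving coupling]\label{lem:couple}
Let $\mu,\mu'\in\mathfrak C_r$. Suppose that $\delta=1/2$, or that $0<\delta<1/2$
and $\|\mu-\mu'\|_\infty$ is sufficiently small in terms of $\delta$ and $r$. There
is a coupling of $\bm U\sim\mu$ and $\bm U'\sim\mu'$ in which every pair
$(U_j,U_j')$ satisfies \eqref{eq:mismatch} and
\begin{equation}\label{eq:agree}
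\Pp\{U_j\ne U_j',\ v(U_j)\wedge v(U_j')\le u\}\le Cu^{1+\kappa},\qquad u\le\delta.
\end{equation}
The constants do not depend on $\delta$.
\end{lemma}

\begin{proof}
Let $J$ be the first index minimizing $v(U_j)$, and put
$\pi_j(x)=\mu(J=j\mid U_j=x)$. Define $\pi_j'$ from $\mu'$. If $v(U_j)\le u$ and
$J\ne j$, then two coordinates have $v\le u$. Thus
\begin{equation}\label{eq:pi}
\int_{v(x)\le u}\{1-\pi_j(x)\wedge\pi_j'(x)\}\,dx\le Cu^{1+\kappa}.
\end{equation}
The coupling has three parts.
\begin{enumerate}
\item Draw $(j,x)$ with $v(x)\le\delta$ from the subdensity $\pi_j\wedge\pi_j'$.
Draw each vector from its conditional law given $(J,U_J)=(j,x)$.
\item Cut $(\delta,1-\delta)^r$ into a grid of boxes of side at most $\delta^2$. In
each box, match the smaller of the two masses. This part is empty if $\delta=1/2$.
\item Couple the remaining mass arbitrarily.
\end{enumerate}
If $\|\mu-\mu'\|_\infty$ is small, the box masses differ by at most $\delta^2$ in
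total. By \eqref{eq:pi}, the third part then has mass $O(\delta^{1+\kappa})$.

Inequality \eqref{eq:pi} gives \eqref{eq:agree}, which implies \eqref{eq:mismatch}
when $v(u)\le\delta$. If $v(u)>\delta$, the last two parts contribute
$O(\delta^{1+\kappa})$ to \eqref{eq:mismatch}. The first has mass at most
$2r\delta$. A mismatch in it requires $J\ne j$, so one of the vectors has two
coordinates with $v\le v(u)$. This has probability $O\{v(u)^{1+\kappa}\}$.
\end{proof}

Fix a Lipschitz function $\psi:\mathbb R\times[0,\infty)\to[0,1]$ that vanishes
outside $[-K,\infty)\times[0,K]$ for some $K$. Put
\[
I_j=\psi(\hM_j-y_n,B_j),\qquad\Gamma_n(\mu)=p^r\,\E\prod_{j\le r}I_j,
\]
where the $n$ rows are independent with law $\mu\in\mathfrak C_r$.

\begin{proposition}[Boundedness and continuity]\label{prop:gamma}
For fixed $r$, $\Gamma_n$ is bounded uniformly on $\mathfrak C_r$. If
$\mu_n,\mu_n'\in\mathfrak C_r$ and $\|\mu_n-\mu_n'\|_\infty\to0$, then
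$\Gamma_n(\mu_n)-\Gamma_n(\mu_n')\to0$.
\end{proposition}

\begin{proof}
Couple $\bm U\sim\mu_n$ with $\bm U'\sim\mu_n'$ by Lemma~\ref{lem:couple}, where
$\delta_n\ge u_0$ tends to zero slowly. For the first assertion, take
$\mu_n'=\mu_n$. Couple $\bm U$ also with a vector $\widetilde{\bm U}$ of independent
coordinates, using $\delta=1/2$. Take $n$ independent copies of the triple.

Call a row \emph{bad} if, in some coordinate, its three values are not all equal
and one of them is extreme. By \eqref{eq:agree}, this has probability
$O(u_0^{1+\kappa})=O(n^{-1-\beta})$. Let $\Omega$ be the event that no row is bad,
and put
\[
\mathcal E(z,K)=\{\hM_j\ge y_n-z,\ B_j\le K\text{ for all }j\le r\},\qquad z\ge0.
\]
On $\Omega$, \eqref{eq:compare} bounds the indicator of $\mathcal E(z,K)$ by
\[
e^{rz}\prod_j\phi\{\hM(\widetilde U_{\cdot j})\}
 \exp\{K\,\Xi(U_{\cdot j},\widetilde U_{\cdot j})\}.
\]
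Lemmas~\ref{lem:phi} and \ref{lem:xi} therefore give, for any $Z\ge0$,
\begin{equation}\label{eq:good}
\E\{Z;\ \mathcal E(z,K)\cap\Omega\}\le C_Ke^{rz}p^{-r}(\E_{\Q_r}Z^2)^{1/2}.
\end{equation}

For a large fixed $d$, more than $d$ bad rows occur with probability $o(p^{-r})$.
Replace each bad row by an independent row conditioned not to be bad. The new
sample has law $\Pp(\cdot\mid\Omega)$ and is independent of the set of bad rows.
Replacing at most $d$ rows changes $B_j$ by $O(n^{-\beta/2})$. By
Lemma~\ref{lem:quad}, it changes $\hM_j$ by at most $CN^{2/3}$ w.o.p. With
$\mathcal E=\mathcal E(K,K)$, \eqref{eq:good} now gives
\[
\Pp(\mathcal E\setminus\Omega)\le
Cn^{-\beta}\,\Pp\{\mathcal E(CN^{2/3},K+1)\mid\Omega\}+o(p^{-r})=o(p^{-r}).
\]
Together with \eqref{eq:good}, this proves boundedness. The same estimates hold for
the event $\mathcal E'$ defined from $\bm U'$.

Let $\Xi_*=\max_j\Xi(U_{\cdot j},U'_{\cdot j})$. On $\Omega$,
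\[
\Bigl|\prod_jI_j-\prod_jI_j'\Bigr|\le C\,\Xi_*(\one_{\mathcal E}+\one_{\mathcal E'}).
\]
This is clear if $\Xi_*\ge1$. Otherwise all $B_j,B_j'\le K+1$ on
$\mathcal E\cup\mathcal E'$, and it follows from \eqref{eq:compare}. Apply
\eqref{eq:good} with $Z=\Xi_*$ and use Lemma~\ref{lem:xi}.
\end{proof}

\subsection{Conditional Poisson reduction}

For a generic row, let $\Theta=p^{-1/2}\{\one(U_j\le u)-u\}_{j,u}$, an element of
$L^2(0,1)^p$ of norm at most one. Its covariance operator $\Sigma$ has trace at most
one and $\|\Sigma\|_{\mathrm F}^2=\mathfrak h_p+O(1/p)$. Hence
\begin{equation}\label{eq:Sigma}
\mathfrak h_p\le\|\Sigma\|_{\mathrm{op}}\le(\mathfrak h_p+1/p)^{1/2}.
\end{equation}

\begin{lemma}[A finite latent variable]\label{lem:latent}
One can attach to a row a finitely valued variable $\xi=\xi_n$, and choose a set
$\mathcal J$ of $p-o(p)$ coordinates, such that
\begin{enumerate}[label=(\alph*)]
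\item $\|\Cov\{\Theta-\E(\Theta\mid\xi)\}\|_{\mathrm{op}}\to0$;
\item $\E[\Pp\{v(U_j)\le u\mid\xi\}^2]\le12K_0u^{1+\kappa}$ for $j\in\mathcal J$ and
$u\le1/2$.
\end{enumerate}
If $\mathfrak h_p\to0$, we may take $\xi$ constant and $\mathcal J=\{1,\ldots,p\}$.
\end{lemma}

\begin{proof}
The last claim follows from \eqref{eq:Sigma}. In general, fix $m$ and partition the
unit ball of $\mathbb R^m$ into finitely many cells of diameter at most $1/m$. Let
$\xi$ be the cell containing the first $m$ principal components of $\Theta$,
replaced with probability $1/m$ by a uniformly chosen cell. The remaining
eigenvalues of $\Sigma$ are at most $1/m$, so the norm in (a) is at most $C/m$.

Every value of $\xi$ has probability at least some $\pi_m>0$ depending only on $m$.
For $u\le\pi_m^2$, the left side of (b) is at most $4u^2/\pi_m\le4u^{3/2}$. Now let
$u$ be one of the finitely many dyadic numbers in $[\pi_m^2,1/2]$, and put
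$g_j=\Pp\{v(U_j)\le u\mid\xi\}$. Divide the coordinates into classes within which
$\|g_j-g_l\|_\infty\le u$. The number of classes is bounded in terms of $m$.
Discard those with fewer than $1/u$ members. If $\bar g$ is the average of the $g_l$
over a retained class $\mathcal C$, then
\[
\E\bar g^2\le\E\Bigl[|\mathcal C|^{-1}\sum_{l\in\mathcal C}\one\{v(U_l)\le u\}\Bigr]^2
\le2u^2+K_0u^{1+\kappa}.
\]
Thus $\E g_j^2\le6u^2+2K_0u^{1+\kappa}\le4K_0u^{1+\kappa}$ on $\mathcal C$.
Monotonicity in $u$ gives (b). The number of discarded coordinates is bounded in
terms of $m$. Let $m\to\infty$ slowly.
\end{proof}

Let $\mathcal X=\sigma(\xi_1,\ldots,\xi_n)$, where $\xi_i$ is attached to row $i$.
Fix $x$ and put
\[
E_j=\{M_j>y_n+x/\zeta_n\},\qquad\Lambda_n=\sum_j\Pp(E_j\mid\mathcal X).
\]
Then $\{\Smax^*\le x\}=\bigcap_jE_j^c$, and $\E\Lambda_n\to e^{-x}$ by
\eqref{eq:tail}.

\begin{proposition}\label{prop:cox}
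$\Pp(\Smax^*\le x)-\E e^{-\Lambda_n}\to0$.
\end{proposition}

\begin{proof}
Fix $\psi$ and set $I_j=0$ for $j\notin\mathcal J$. Let
$\bar I_j=\E(I_j\mid\mathcal X)$. Write $s_r=\sum I_{j_1}\cdots I_{j_r}$, summed
over ordered tuples of distinct indices, and define $\bar s_r$ likewise from the
$\bar I_j$. We first show that
\begin{equation}\label{eq:replica}
\E[\{\E(s_r\mid\mathcal X)-\bar s_r\}^2]\longrightarrow0.
\end{equation}
Introduce copies of a row that are conditionally independent given $\xi$. On
expanding the square, each pair of $r$-tuples contributes
$p^{-2r}\{\Gamma_n(\mu_1)-2\Gamma_n(\mu_2)+\Gamma_n(\mu_3)\}$. Each $\mu_b$ is the
law of the $2r$ chosen coordinates, read from various copies. In $\mu_1$ each tuple
uses one copy. In $\mu_3$ every coordinate has its own copy. In $\mu_2$ the first
tuple uses one copy and the second uses $r$ others.

These laws belong to $\mathfrak C_{2r}$. Within a copy this follows from
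Assumption~\ref{ass:tail}. Across copies it follows from
Lemma~\ref{lem:latent}(b) and the Cauchy--Schwarz inequality.

Put $P_j(u)=\Pp(U_j\le u\mid\xi)$. By Lemma~\ref{lem:latent}(a),
\[
\sup_{|Z|\le1}\frac1p\sum_j\int_0^1
 \bigl(\E[\{\one(U_j\le u)-P_j(u)\}Z]\bigr)^2du\longrightarrow0.
\]
The distribution function of $\mu_b$ is the expectation of a product of $2r$
indicators. Replace them one at a time by the corresponding $P_j(u)$. The result is
the distribution function of $\mu_3$. By the last display, each replacement is
negligible in mean square over uniformly chosen indices and arguments. Since
copulas are Lipschitz,
\begin{equation}\label{eq:close}
\|\mu_b-\mu_3\|_\infty=o(1)\quad\text{for all but $o(p^{2r})$ choices of indices.}
\end{equation}
Proposition~\ref{prop:gamma} now gives \eqref{eq:replica}.

The same proposition gives $\E\bar s_1\le C$ and $\E\sum_j\bar I_j^2\le C/p$. Hence
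$\E(s_r\mid\mathcal X)-\bar s_1^{\,r}\to0$ in probability. Bonferroni's inequality
states that
\[
\Bigl|\prod_j(1-I_j)-\sum_{r<m}\frac{(-1)^rs_r}{r!}\Bigr|\le\frac{s_m}{m!}.
\]
Take conditional expectations and let $n\to\infty$, then $m\to\infty$. Since
$\bar s_1$ is tight, we obtain $\E\prod_j(1-I_j)-\E e^{-\bar s_1}\to0$.

Finally, for large $K$ choose $\psi(y,b)$ equal to one if $y\ge x/\zeta_*$ and
$b\le K-1$, and equal to zero if $y\le x/\zeta_*-1/K$ or $b\ge K$. By
\eqref{eq:tail} and Lemmas~\ref{lem:quad}, \ref{lem:phi} and \ref{lem:xi},
\begin{equation}\label{eq:cut}
\limsup_n\sum_j\E|\one_{E_j}-I_j|\le\frac CK+C\limsup_n\Q(B>K-1)\le\frac{C'}K.
\end{equation}
Letting $K\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Proposition~\ref{prop:cox} and Jensen's inequality give \eqref{eq:cons}. If
$\mathfrak h_p\to0$, then $\Lambda_n$ can be taken deterministic, and convergence
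follows.

It remains to exclude a subsequence along which $\mathfrak h_p\ge c$ and
$\Pp(\Smax^*\le x)\to F_{\mathrm G}(x)$. On such a subsequence, strict convexity of
the exponential gives $\Lambda_n\to e^{-x}$ in probability. The means converge, so
the convergence also holds in $L^1$.

By \eqref{eq:Sigma} and Lemma~\ref{lem:latent}(a), the covariance operator of
$\E(\Theta\mid\xi)$ has an eigenvalue at least $c/2$. Let $Z(\xi)$ be the
corresponding principal component. It is centered, $|Z|\le1$, and
$\|\E(\Theta Z)\|\ge c/2$. Put $z_j(u)=\E(Z\mid U_j=u)$. Then
\[
\|\E(\Theta Z)\|^2=\frac1p\sum_j\int_0^1\Bigl(\int_0^uz_j\Bigr)^2du.
\]
Each integral is at most one. Hence at least $c_1p$ of them exceed $c_1$, for some
$c_1>0$. Call those coordinates \emph{loaded}.

For a fixed $a>0$, put $\nu_i=a(1/2-i/n)$ and
$\cL^\pm=\prod_i\{1\pm n^{-1/2}\nu_iZ(\xi_i)\}$. These variables are
$\mathcal X$-measurable and have mean one. Given column $j$, their means are
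$\cL_{\pm f}$, where $f(i,u)=\nu_iz_j(u)$. Since
$n^{-1}\sum_i\alpha_k(i)\nu_i=a\sqrt{w(t)}/2$, a loaded coordinate has
$\min_k\|m_k\|^2\ge4c_2a^2$, with $c_2>0$ independent of $a$. The parallelogram law
gives
\[
\max(\hM^f,\hM^{-f})\ge\hM+c_2a^2.
\]
Lemma~\ref{lem:tilt}, Lemma~\ref{lem:quad}(a) and \eqref{eq:tail} therefore yield
\begin{equation}\label{eq:large}
\liminf_n\E\{(\cL^++\cL^-)\Lambda_n\}
=\liminf_n\sum_j\E(\cL^++\cL^-;E_j)
\ge\frac{c_1}2e^{-x+\zeta_*(c_2a^2-3)}.
\end{equation}

On the other hand, $(\cL^\pm)^2\le\exp\{\pm2n^{-1/2}\sum_i\nu_iZ(\xi_i)\}$. Apply
Proposition~\ref{prop:key} with $r=1$ to the rows $(U_{ij},\xi_i)$ and sum over $j$.
This gives $\E\{(\cL^\pm)^2\Lambda_n\}\le C_a$. For every $L>0$, it follows that
\[
\E(\cL^\pm\Lambda_n)\le e^{-x}+L\,\E|\Lambda_n-e^{-x}|+C_a/L.
\]
The left side of \eqref{eq:large} is thus at most $2e^{-x}$. This is a contradiction
for large $a$.
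\end{proof}

\section{Asymptotic independence and the joint limit}\label{app:joint}

\begin{lemma}[An exceedance does not survive resampling]\label{lem:twin}
Fix $y\in\mathbb R$ and $s\in(0,1)$, and let $F=\one(M>y_n+y)$. Then
$\E(FF^{(s)})=o(1/p)$.
\end{lemma}

\begin{proof}
Let $F_d$ be the Hoeffding component of order $d$. Then
$\E(FF^{(s)})=\sum_d(1-s)^d\E F_d^2$ and $\sum_d\E F_d^2=\E F\le C/p$. It suffices to
show that $\E F_d^2=o(1/p)$ for each fixed $d$.

By Lemmas~\ref{lem:quad}(b) and \ref{lem:phi}, for $|S|\le d$,
\[
\E(F\mid U_S)\le\Pp(M>y_n-C_dN^{2/3})+p^{-1}\le Ce^{C_dN^{2/3}}/p=:\delta_n,
\]
and $\delta_n\to0$. Given $U_S$, the Hoeffding terms indexed by supersets of $S$ are
orthogonal. Hence
\[
\E\{(L_SF_d)^2\mid U_S\}\le\E\{(L_SF)^2\mid U_S\}\le4^d\delta_n.
\]
Also $\sum_S\E(L_SF_d)^2=2^d\E F_d^2$. Lemma~\ref{lem:four} gives
$\E F_d^4\le C_d\delta_n\E F$. By H\"older's inequality,
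\[
\E F_d^2=\E(FF_d)\le(\E F)^{3/4}\|F_d\|_4\le C_d\delta_n^{1/4}\E F.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Take $\xi$ constant, and fix $s$ and $\psi$. Consider the $2p$ variables $I_j$ and
$I_j^{(s)}$, and the sum of their products over ordered $r$-tuples of distinct
members.

Suppose first that the coordinates in a tuple are distinct. Their row law is a
mixture of two laws. In one, all coordinates are read from a single copy of the row;
in the other, they are read from two independent copies. The mixture lies in
$\mathfrak C_r$. By the argument for \eqref{eq:close}, it is within $o(1)$ of the
independence copula for all but $o(p^r)$ tuples. By Proposition~\ref{prop:gamma},
these tuples contribute $(2p\,\E I_1)^r+o(1)$ to the expectation.

Next put $O=\sum_jI_jI_j^{(s)}$ and $O'=\sum_j(I_j+I_j^{(s)})$. All moments of $O'$
are bounded by Proposition~\ref{prop:gamma}, and $\E O\to0$ by
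Lemmas~\ref{lem:quad}(a) and \ref{lem:twin}. Since $O\le O'$, tuples with a repeated
coordinate contribute at most
\[
r^2\E(O\,O'^{\,r-2})\le r^2(\E O)^{1/2}(\E O'^{\,2r-3})^{1/2}\longrightarrow0.
\]
Let $\mathsf I_n=\one(\Smax^*\le x)$. Bonferroni's inequality and \eqref{eq:cut}
give $\E(\mathsf I_n\mathsf I_n^{(s)})\to F_{\mathrm G}(x)^2$. Thus
$\Cov(\mathsf I_n,\mathsf I_n^{(s)})\to0$.

The resampling operator $\mathcal N_sF=\E(F^{(s)}\mid\bm X_1,\ldots,\bm X_n)$ is
self-adjoint with spectrum in $[0,1]$. Hence
$\Var(\mathcal N_s\mathsf I_n)\le\Cov(\mathsf I_n,\mathsf I_n^{(s)})\to0$. Moreover,
\[
|\Cov\{g(\mathcal V_n),\mathsf I_n\}|
\le|\Cov\{g(\mathcal V_n),\mathcal N_s\mathsf I_n\}|
+\E|g(\mathcal V_n)-g(\mathcal V_n^{(s)})|.
\]
Let $n\to\infty$ and then $s\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
By \eqref{eq:var},
\[
pN+\RF^2+\max_k\tau_k^2\,\bm1^\top\bR\bm1\le CpN\sigma_n^2.
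\]
The first two terms in \eqref{eq:dec} are combinations of martingales and reversed
martingales of Hoeffding order one or two. For a variable $G$ of such an order,
$\E(G-G^{(s)})^2\le4s\E G^2$. Doob's inequality and Lemma~\ref{lem:rem} therefore
give
\[
\E\max_k|\Dsum(k)|^2\le C\sigma_n^2,\qquad
\E\max_k|\Dsum(k)-\Dsum^{(s)}(k)|^2\le C\sigma_n^2(s+N^{-1}).
\]
Thus every Lipschitz functional of $\mathbb D_n/\sigma_n$ is tight and stable.
Part (i) follows from \eqref{eq:op} and Theorem~\ref{thm:stable}.

Under \eqref{eq:sumcond}, \eqref{eq:dec} gives $\sigma_n\to1$, and
$\|\bR\|_{\mathrm{op}}\le\RF=o(p)$. Apply Theorem~\ref{thm:stable} to bounded
Lipschitz functionals of $\mathbb D_n$ and use Theorem~\ref{thm:sum}. This proves
the joint limit. Conversely, the joint limit implies \eqref{eq:sumcond} by
Theorem~\ref{thm:sum}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:joint}(ii), the two $p$-values converge to independent uniform
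variables. The cotangents thus converge to independent standard Cauchy variables,
and any convex combination of those is standard Cauchy.
\end{proof}

\end{document}
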